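# GradSkip Revisited: A Short Convergence Proof via a Pathwise Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

GradSkip, due to Maranjyan, Safaryan and Richtárik, is a local gradient method in which a shared coin decides when the clients communicate and private coins decide when each client stops computing. Its main theorem gives a linear rate on smooth, strongly convex problems, and with it accelerated communication at reduced local cost. We give a simpler proof with the same Lyapunov function, stepsize range and rate. A symmetry of the method lets us assume that all clients share a minimizer. The next value of the Lyapunov function then has a closed form, valid for every outcome of the coins, in which a plain gradient step is perturbed by mean-zero noise. The variance of a coin and one line of convexity finish the proof. One further inequality, saying that an unbiased compressor is no worse than a coin, extends the argument to GradSkip+ and VR-GradSkip+.

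## 1 Introduction

In *Federated Learning*, $n$ clients fit a common model while keeping their data local (McMahan et al., 2017). If $f_i$ is the loss of client $i\in[n]:=\{1,\dots,n\}$, the task is

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.\tag{1}$$

This paper concerns the analysis of the GradSkip method for (1) by Maranjyan, Safaryan and Richtárik (2025), cited below as MSR with the numbering of the journal version. We first recall the three difficulties that the method addresses, and then the existing proofs.

### 1.1 Communication Costs

On a problem with condition number $\kappa$, distributed gradient descent uses $\mathcal O(\kappa\log\frac1\varepsilon)$ communication rounds. ProxSkip (Mishchenko et al., 2022) lowers this to $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ by communicating only with probability $p=1/\sqrt\kappa$. Later work treats variance reduction (Malinovsky et al., 2022), general randomized proximal steps (Condat & Richtárik, 2023) and networks (Guo et al., 2023; 2026). Hu & Huang (2023) sharpen the rate for small $p$ by changing the Lyapunov function.

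### 1.2 Statistical Heterogeneity

Local steps pull each client towards its own minimizer. SCAFFOLD (Karimireddy et al., 2020), ProxSkip and GradSkip counter this by subtracting a learned shift from each gradient. In GradSkip the shifts absorb the vectors $\nabla f_i(x_\star)$, where $x_\star$ solves (1), through an exact change of variables. Our proof begins with that change.

### 1.3 System Heterogeneity

ProxSkip asks the same work of every client. GradSkip gives client $i$ its own probability $q_i$ of continuing to compute. MSR show that $\min\{\kappa_i,\sqrt{\kappa_{\max}}\}$ gradients per round then suffice on average, where $\kappa_i$ is the local condition number and $\kappa_{\max}:=\max_i\kappa_i$.

### 1.4 Earlier Proofs vs the Pathwise Proof

The only earlier proofs of the GradSkip rate that we know are the two in MSR: a direct one, and a longer one through VR-GradSkip+. Both follow the ProxSkip analysis, from which the Lyapunov function comes. They average over the communication randomness, expand the resulting squares, and reassemble the cross terms into a new square. In a related setting without gradient skipping, Guo et al. (2026, Lemma 2) expand the primal and dual errors separately and cancel the cross terms.

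We keep the Lyapunov function and the plan of contracting it in one step. The difference is that we leave the coin *inside* the norm. There it is already centered, so the cross term has mean zero.

Several ingredients are borrowed. The orthogonality we use is equivalent to the decomposition into mean and deviation in the proof of MSR's Lemma C.1. Regarding a skipped step as unbiased noise is the viewpoint of Condat & Richtárik (2023), who apply it to the dual update; compare also Guo et al. (2023). Subtracting a linear function and testing minimality against a gradient step is a textbook device (Nesterov, 2004, proof of Theorem 2.1.5).

## 2 Summary of Contributions

The algorithms and rates below are those of MSR. Our contribution is the proofs, which invoke no lemma from the works above.

### 2.1 GradSkip: One Identity for All Coin Outcomes

After the change of variables, one iteration satisfies

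$$\Psi_{t+1}=\big\|x-\gamma g+s(p-\theta)\hat h\big\|^2+(1-\theta)s^2\|\hat h\|^2 .$$

Here $\Psi$ is the Lyapunov function, $x-\gamma g$ is a plain gradient step, $\theta$ is the communication coin with mean $p$, $\hat h$ is the auxiliary shift, and $s=\gamma/p$. The table compares the resulting proof (Appendix B.2) with the shorter proof of MSR.

| Task | MSR, Lemmas C.1 and C.2 | This paper |
|---|---|---|
| Heterogeneity | Carry $x_\star$ and $\nabla f_i(x_\star)$ throughout | Remove them by symmetry |
| Shared coin | Weight two cases, expand, collect, complete a square | Use its mean and variance |
| Private coins | Substitute both outcomes into that square and simplify each | Only $\mathbb E\Vert\hat h\Vert^2$ is needed |
| Gradient step | Pass through Bregman divergences and quote a gradient bound | One line from the assumption |

### 2.2 GradSkip+: Compressors Are No Worse than Coins

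MSR treat the two compressors of GradSkip+ by separate calculations. We handle both with a single one-line inequality (Lemma C.1 below), which reduces the general method to the computation already done for a coin.

### 2.3 VR-GradSkip+: The Same Estimate for Stochastic Gradients

The one-step estimate for GradSkip+ holds with any vector in place of the gradient. The variance-reduced theorem follows by substitution (Appendix D).

## 3 GradSkip

### 3.1 Algorithm Structure

Fix a stepsize $\gamma>0$ and probabilities $p\in(0,1]$ and $q_i\in[0,1]$, and put $s:=\gamma/p$. Client $i$ starts from an arbitrary model $x_{i,0}$ and shift $h_{i,0}$ in $\mathbb R^d$.

**Algorithm 1 (GradSkip).** In iteration $t$, draw fresh independent coins $\theta_t\sim\mathrm{Bernoulli}(p)$ and $\eta_{i,t}\sim\mathrm{Bernoulli}(q_i)$. With $g_{i,t}:=\nabla f_i(x_{i,t})$, set

$$\hat h_{i,t+1}=\eta_{i,t}h_{i,t}+(1-\eta_{i,t})g_{i,t},\tag{2a}$$

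$$\hat x_{i,t+1}=x_{i,t}-\gamma(g_{i,t}-\hat h_{i,t+1}),\tag{2b}$$

$$x_{i,t+1}=\begin{cases}\frac1n\sum_{j=1}^n(\hat x_{j,t+1}-s\hat h_{j,t+1})&\text{if }\theta_t=1,\\ \hat x_{i,t+1}&\text{if }\theta_t=0,\end{cases}\tag{2c}$$

$$h_{i,t+1}=\hat h_{i,t+1}+(x_{i,t+1}-\hat x_{i,t+1})/s.\tag{2d}$$

Each iteration with $\theta_t=1$ ends a *communication round*.

### 3.2 Reduced Local Computation

A client that draws $\eta_{i,t}=0$ does not move until the next communication, so it can reuse its last gradient.

**Lemma 3.1** (Gradients per round; MSR, Lemma 3.2; proof in Appendix B.1). *Client $i$ evaluates $1/(1-q_i(1-p))$ gradients per communication round in expectation.*

### 3.3 Convergence Theory

Write $D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$.

**Assumption 3.2.** Each $f_i$ is differentiable, and there are constants $0<\mu\le L_i$ such that

$$\tfrac\mu2\|x-y\|^2\le D_{f_i}(x,y)\le\tfrac{L_i}2\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^d.$$

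Let $h_{i,\star}:=\nabla f_i(x_\star)$ and

$$\Psi_t:=\sum_{i=1}^n\|x_{i,t}-x_\star\|^2+s^2\sum_{i=1}^n\|h_{i,t}-h_{i,\star}\|^2 .$$

The main theorem is the following.

**Theorem 3.3** (MSR, Theorem 3.5; proof in Appendix B.2). *Under Assumption 3.2, suppose that*

$$\gamma\le\min_i\Big\{\frac1{L_i}\,\frac{p^2}{1-q_i(1-p^2)}\Big\}.\tag{3}$$

*Then for every $t\ge0$,*

$$\mathbb E[\Psi_t]\le(1-\rho)^t\Psi_0,\qquad\rho:=\min\{\gamma\mu,\ 1-q_{\max}(1-p^2)\}>0 .$$

Two comments are in order.

- Both (3) and the rate depend on $q_i$ through $r_i:=q_i(1-p^2)$. In expectation, client $i$ keeps a fraction $r_i$ of its squared shift error and takes on a fraction $1-r_i$ of its squared gradient error. Condition (3) ensures that the gradient step pays for the latter.
- The statement allows $q_i=0$. The next theorem selects this value when $L_i=\mu<L_{\max}$.

**Theorem 3.4** (Optimal parameters; MSR, Theorem 3.6; proof in Appendix B.3). *Under Assumption 3.2, let $\kappa_i:=L_i/\mu$ and take*

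$$p=\frac1{\sqrt{\kappa_{\max}}},\qquad q_i=\frac{1-1/\kappa_i}{1-1/\kappa_{\max}},$$

*with $q_i$ arbitrary if $\kappa_{\max}=1$. The largest stepsize allowed by (3) is $\gamma=1/L_{\max}$. With this stepsize:*

1. *$\mathbb E[\Psi_T]\le\varepsilon\Psi_0$ after $T=\mathcal O(\kappa_{\max}\log\frac1\varepsilon)$ iterations;*
2. *these iterations contain $\mathcal O(\sqrt{\kappa_{\max}}\log\frac1\varepsilon)$ communications in expectation;*
3. *the expected number of gradients per round on client $i$ is*

$$\frac{\kappa_i(1+\sqrt{\kappa_{\max}})}{\kappa_i+\sqrt{\kappa_{\max}}}\le\min\{\kappa_i,\sqrt{\kappa_{\max}}\}.$$

## 4 GradSkip+

The general method minimizes $f+\psi$ over $\mathbb R^d$, where $\psi$ is proper, closed and convex. It replaces the coins by compressors. Write $\|x\|_{\mathbf M}^2:=\langle x,\mathbf Mx\rangle$ and $\operatorname{prox}_{s\psi}(z):=\arg\min_y\{s\psi(y)+\frac12\|y-z\|^2\}$.

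**Definition 4.1** (Unbiased compressors). Let $\mathbf\Omega\succeq0$ and $\mathbf Q:=(\mathbf I+\mathbf\Omega)^{-1}$. A random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ belongs to $\mathbb B^d(\mathbf\Omega)$ if, for all $x$,

$$\mathbb E[\mathcal C(x)]=x,\qquad\mathbb E\|\mathbf Q\,\mathcal C(x)\|^2\le\|x\|^2_{\mathbf Q}.$$

For a scalar $\omega\ge0$, put $\mathbb B^d(\omega):=\mathbb B^d(\omega\mathbf I)$.

### 4.1 Algorithm Description

Take $\mathcal C_\omega\in\mathbb B^d(\omega)$ and $\mathcal C_{\mathbf\Omega}\in\mathbb B^d(\mathbf\Omega)$, drawn afresh and independently in each iteration. Put $p:=1/(1+\omega)$ and, as before, $s:=\gamma/p$.

**Algorithm 2 (GradSkip+).** From any $x_0,h_0$, and with $g_t:=\nabla f(x_t)$, iterate

$$\begin{aligned}
\hat h_{t+1}&=g_t-\mathbf Q\,\mathcal C_{\mathbf\Omega}(g_t-h_t),\\
\hat x_{t+1}&=x_t-\gamma(g_t-\hat h_{t+1}),\\
y_{t+1}&=\operatorname{prox}_{s\psi}(\hat x_{t+1}-s\hat h_{t+1}),\\
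x_{t+1}&=\hat x_{t+1}-p\,\mathcal C_\omega(\hat x_{t+1}-y_{t+1}),\\
h_{t+1}&=\hat h_{t+1}+(x_{t+1}-\hat x_{t+1})/s.
\end{aligned}$$

### 4.2 Special Cases

As MSR observe, $\mathbf\Omega=\mathbf 0$ gives RandProx-FB (Condat & Richtárik, 2023). Taking also $\mathcal C_\omega(z)=\theta_tz/p$ gives ProxSkip. The proof below therefore covers both.

### 4.3 Convergence Theory

**Assumption 4.2.** The function $f$ is differentiable, and there are $\mu>0$ and $\mathbf L\succ0$ with $\frac\mu2\|x-y\|^2\le D_f(x,y)\le\frac12\|x-y\|_{\mathbf L}^2$ for all $x,y$.

Let $x_\star$ now minimize $f+\psi$, let $h_\star:=\nabla f(x_\star)$, and put $\Psi_t:=\|x_t-x_\star\|^2+s^2\|h_t-h_\star\|^2$. Define

$$\widetilde{\mathbf\Omega}:=\mathbf I+\omega(\omega+2)\mathbf\Omega(\mathbf I+\mathbf\Omega)^{-1},\qquad\ell:=\lambda_{\max}(\mathbf L\widetilde{\mathbf\Omega}),\qquad\delta:=1-\frac{1-p^2}{1+\lambda_{\min}(\mathbf\Omega)}.$$

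**Theorem 4.3** (MSR, Theorem 4.5; proof in Appendix C.1). *Under Assumption 4.2, if $0<\gamma\le1/\ell$, then $\mathbb E[\Psi_t]\le(1-\min\{\gamma\mu,\delta\})^t\Psi_0$ for every $t\ge0$.*

## Appendix A. Limitations and Future Work

- We simplify the proofs but do not improve the rates. Strong convexity and full participation are still assumed.
- We have not examined whether the sharper Lyapunov function of Hu & Huang (2023) admits a similar pathwise formula.

## Appendix B. Proofs for Section 3 (GradSkip)

### B.1 Proof of Lemma 3.1

The argument is that of MSR, and Theorem 3.3 does not depend on it.

If $\eta_{i,t}=\theta_t=0$, then $x_{i,t+1}=x_{i,t}$ and $h_{i,t+1}=\nabla f_i(x_{i,t+1})$. Updates (2a) and (2b) leave such a state unchanged for either value of the private coin, so no new gradient is needed in that round. The client therefore computes up to and including the first iteration of the round with $\theta_t=1$ or $\eta_{i,t}=0$. This count is geometric with parameter $1-q_i(1-p)$. ∎

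### B.2 Proof of Theorem 3.3

**STEP 1 (A common minimizer).** Replace $f_i$ by $D_{f_i}(x_\star+\cdot\,,x_\star)$, subtract $x_\star$ from all models, and subtract $h_{i,\star}$ from the shifts of client $i$. The gradient $g_{i,t}$ also drops by $h_{i,\star}$, so (2a), (2b) and (2d) still hold. So does (2c), because $\sum_ih_{i,\star}=0$. Assumption 3.2 and $\Psi_t$ are unchanged. We may thus assume that $x_\star=0$, that $h_{i,\star}=0$, and that $0$ minimizes every $f_i$.

**STEP 2 (The pathwise identity).** Stack the clients' vectors in $\mathbb R^{nd}$, drop the time index, and write $x_+,h_+$ for the new state. By (2d),

$$x_+-sh_+=\hat x-s\hat h .$$

If $\theta=1$, every block of $x_+$ equals the block average of this vector, so the blocks of $h_+$ sum to zero. Hence $x_+\perp h_+$, and Pythagoras gives $\Psi_{t+1}=\|\hat x-s\hat h\|^2$. If $\theta=0$, then $\Psi_{t+1}=\|\hat x\|^2+s^2\|\hat h\|^2$. Since $\hat x=x-\gamma g+sp\hat h$, in both cases

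$$\Psi_{t+1}=\big\|x-\gamma g+s(p-\theta)\hat h\big\|^2+(1-\theta)s^2\|\hat h\|^2.\tag{4}$$

**STEP 3 (Expectation).** Let $\mathbb E_t$ denote expectation given the past. The factor $p-\theta$ is independent of $\hat h$, with mean $0$ and variance $p(1-p)$. As $p(1-p)+(1-p)=1-p^2$,

$$\mathbb E_t[\Psi_{t+1}]=\|x-\gamma g\|^2+(1-p^2)s^2\,\mathbb E_t\|\hat h\|^2.\tag{5}$$

By (2a), $\mathbb E_t\|\hat h_i\|^2=q_i\|h_i\|^2+(1-q_i)\|g_i\|^2$. With $r_i=q_i(1-p^2)$ and $\gamma^2=p^2s^2$, equation (5) becomes

$$\mathbb E_t[\Psi_{t+1}]=\sum_{i=1}^n\Big(\|x_i\|^2-2\gamma\langle g_i,x_i\rangle+(1-r_i)s^2\|g_i\|^2+r_is^2\|h_i\|^2\Big).\tag{6}$$

**STEP 4 (Convexity).** Strong convexity, minimality of $0$ and smoothness give, in that order,

$$f_i(x_i)-\langle g_i,x_i\rangle+\tfrac\mu2\|x_i\|^2\ \le\ f_i(0)\ \le\ f_i\big(x_i-\tfrac1{L_i}g_i\big)\ \le\ f_i(x_i)-\tfrac1{2L_i}\|g_i\|^2.\tag{7}$$

Thus $2\langle g_i,x_i\rangle\ge\mu\|x_i\|^2+\|g_i\|^2/L_i$. Condition (3) says exactly that $(1-r_i)s^2\le\gamma/L_i$ for all $i$. Hence (6) yields

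$$\mathbb E_t[\Psi_{t+1}]\le\sum_{i=1}^n\Big((1-\gamma\mu)\|x_i\|^2+r_is^2\|h_i\|^2\Big)\le(1-\rho)\Psi_t .$$

Take expectations and iterate. ∎

### B.3 Proof of Theorem 3.4

The chosen probabilities give $r_i=1-1/\kappa_i$. Every term in the minimum (3) is then $p^2\kappa_i/L_i=1/L_{\max}$, and $\rho=1/\kappa_{\max}$. By Theorem 3.3, $T=\lceil\kappa_{\max}\log\frac1\varepsilon\rceil$ iterations suffice. They contain $pT$ communications in expectation. This proves the first two claims.

For the third,

$$1-q_i(1-p)=1-\frac{r_i}{1+p}=\frac{p+1/\kappa_i}{1+p}.$$

This is at least $1/\kappa_i$ because $\kappa_i\ge1$, and at least $p$ because $1/\kappa_i\ge p^2$. Take reciprocals and apply Lemma 3.1. ∎

## Appendix C. Proofs for Section 4 (GradSkip+)

### C.1 Proof of Theorem 4.3

We need one auxiliary lemma. MSR make this calculation for $\mathcal C_{\mathbf\Omega}$ at the end of the proof of their Lemma B.3. The saving here comes from applying it to $\mathcal C_\omega$ as well.

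**Lemma C.1** (Compressors vs coins; proof in Appendix C.2). *For $\mathcal C\in\mathbb B^d(\mathbf\Omega)$ and $a,b\in\mathbb R^d$,*

$$\mathbb E\|a-\mathbf Q\,\mathcal C(a-b)\|^2\le\|a\|^2_{\mathbf I-\mathbf Q}+\|b\|^2_{\mathbf Q}.$$

When $\mathbf Q=p\mathbf I$, the right side is the second moment of a vector that equals $b$ with probability $p$ and $a$ otherwise.

*Proof of Theorem 4.3.*

**STEP 1 (A common minimizer).** Replace $f$ by $D_f(x_\star+\cdot\,,x_\star)$ and $\psi$ by $\psi(x_\star+\cdot)+\langle h_\star,\cdot\rangle$. Subtract $x_\star$ from $x,\hat x,y$, and subtract $h_\star$ from $g,h,\hat h$. The new proximal map is $z\mapsto\operatorname{prox}_{s\psi}(z+x_\star-sh_\star)-x_\star$, and the inputs of both compressors are unchanged, so Algorithm 2 is preserved. Since $-h_\star\in\partial\psi(x_\star)$, we may assume that $x_\star=h_\star=0$, that $0$ minimizes both $f$ and $\psi$, and that $f(0)=0$.

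**STEP 2 (Reduction to a coin).** Put $k:=y-(\hat x-s\hat h)$. Optimality of $y$ means $-k\in s\,\partial\psi(y)$, so $\langle k,y\rangle\le s(\psi(0)-\psi(y))\le0$. In place of Pythagoras we obtain

$$\|y\|^2+\|k\|^2\le\|y-k\|^2=\|\hat x-s\hat h\|^2 .$$

The last two updates of Algorithm 2 read

$$x_+=\hat x-p\,\mathcal C_\omega(\hat x-y),\qquad sh_+=s\hat h-p\,\mathcal C_\omega(s\hat h-k).$$

Applying Lemma C.1 to each and adding gives

$$\mathbb E_{\mathcal C_\omega}[\Psi_{t+1}]\le(1-p)\big(\|\hat x\|^2+s^2\|\hat h\|^2\big)+p\|\hat x-s\hat h\|^2 .$$

Again $\hat x=x-\gamma g+sp\hat h$, so this bound is the mean of the right side of (4) over $\theta\sim\mathrm{Bernoulli}(p)$. As in (5), it equals $\|x-\gamma g\|^2+(1-p^2)s^2\|\hat h\|^2$.

**STEP 3 (Expectation).** Lemma C.1 also gives $\mathbb E_{\mathcal C_{\mathbf\Omega}}\|\hat h\|^2\le\|g\|^2_{\mathbf I-\mathbf Q}+\|h\|^2_{\mathbf Q}$. Note that $(1-p^2)s^2=\gamma^2\omega(\omega+2)$, that $\mathbf I-\mathbf Q=\mathbf\Omega(\mathbf I+\mathbf\Omega)^{-1}$, and that $\ell=\lambda_{\max}(\mathbf L^{1/2}\widetilde{\mathbf\Omega}\mathbf L^{1/2})$. Hence

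$$\gamma^2\mathbf I+(1-p^2)s^2(\mathbf I-\mathbf Q)=\gamma^2\widetilde{\mathbf\Omega}\preceq\gamma^2\ell\,\mathbf L^{-1}.$$

Also $(1-p^2)\mathbf Q\preceq(1-\delta)\mathbf I$ by the definition of $\delta$. Therefore

$$\mathbb E[\Psi_{t+1}\mid x,h,g]\le\|x\|^2-2\gamma\langle g,x\rangle+\gamma^2\ell\,\|g\|^2_{\mathbf L^{-1}}+(1-\delta)s^2\|h\|^2.\tag{8}$$

So far we have not used that $g$ is a gradient.

**STEP 4 (Convexity).** For $g=\nabla f(x)$, the chain (7) with test point $x-\mathbf L^{-1}g$ gives $2\langle g,x\rangle\ge\mu\|x\|^2+\|g\|^2_{\mathbf L^{-1}}$. Since $\gamma\ell\le1$, the right side of (8) is at most $(1-\gamma\mu)\|x\|^2+(1-\delta)s^2\|h\|^2$. Take expectations and iterate. ∎

### C.2 Proof of the Auxiliary Lemma

By Definition 4.1,

$$\mathbb E\|a-\mathbf Q\,\mathcal C(a-b)\|^2\le\|a\|^2-2\langle a,\mathbf Q(a-b)\rangle+\|a-b\|^2_{\mathbf Q}=\|a\|^2-\|a\|^2_{\mathbf Q}+\|b\|^2_{\mathbf Q}.$$

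This is the claim of Lemma C.1. ∎

## Appendix D. Extension to Stochastic Gradients: VR-GradSkip+

### D.1 Algorithm Description

VR-GradSkip+ is Algorithm 2 with a random estimator $g_t$, drawn before the compressors, in place of $\nabla f(x_t)$. MSR impose the following version of a condition of Gorbunov et al. (2020).

**Assumption D.1.** We have $\mathbb E[g_t\mid x_t]=\nabla f(x_t)$. There are constants $A,B,C,\tilde A,\tilde B,\tilde C\ge0$ with $\tilde B<1$, and a nonnegative sequence $\sigma_t$ starting from a given $\sigma_0$, such that

$$\begin{aligned}
\mathbb E\big[\|g_t-h_\star\|^2_{\mathbf L^{-1}}\mid x_t\big]&\le2AD_f(x_t,x_\star)+B\sigma_t+C,\\
\mathbb E[\sigma_{t+1}\mid x_t]&\le2\tilde AD_f(x_t,x_\star)+\tilde B\sigma_t+\tilde C.
\end{aligned}$$

### D.2 Convergence Theory

If $B>0$, fix $W>\ell B/(1-\tilde B)$ and put $\beta:=1-\tilde B-\ell B/W$. If $B=0$, put $W:=0$ and $\beta:=1$. (MSR state the case $B=0$ with $\beta=\tilde B$; the bound with $\beta=1$ implies theirs.) Let $\Phi_t:=\Psi_t+\gamma^2W\sigma_t$ and $\zeta:=\min\{\gamma\mu,\delta,\beta\}\in(0,1]$.

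**Theorem D.2** (MSR, Theorem B.2; proof in Appendix D.3). *Under Assumptions 4.2 and D.1, if $\gamma(A\ell+W\tilde A)\le1$, then for every $t\ge0$,*

$$\mathbb E[\Phi_t]\le(1-\zeta)^t\Phi_0+\frac{\gamma^2(\ell C+W\tilde C)}{\zeta}.$$

### D.3 Proof of Theorem D.2

Normalize as in Appendix C.1. Then $D_f(x,0)=f(x)\ge0$, and strong convexity gives $2\langle\nabla f(x),x\rangle\ge\mu\|x\|^2+2f(x)$. Take expectations in (8), add $\gamma^2W\,\mathbb E[\sigma_{t+1}]$, and apply Assumption D.1. Since $\ell B+W\tilde B=(1-\beta)W$,

$$\begin{aligned}
\mathbb E[\Phi_{t+1}]\le{}&\mathbb E\big[(1-\gamma\mu)\|x_t\|^2+(1-\delta)s^2\|h_t\|^2+(1-\beta)\gamma^2W\sigma_t\big]\\
&-2\gamma\big(1-\gamma(A\ell+W\tilde A)\big)\mathbb E[f(x_t)]+\gamma^2(\ell C+W\tilde C).
\end{aligned}$$

The term containing $f(x_t)$ is nonpositive, so $\mathbb E[\Phi_{t+1}]\le(1-\zeta)\mathbb E[\Phi_t]+\gamma^2(\ell C+W\tilde C)$. Iterating and summing the geometric series proves the theorem. ∎
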